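# When Do Similar Zones Find Each Other? A Sharp Threshold for Sampled Dendrograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** SGFusion chooses gradient-sharing partners from a dendrogram drawn by a Metropolis chain. At equilibrium, that dendrogram is a Gibbs sample, which need not resemble a minimizer of the loss. This paper determines when it nevertheless brings similar zones together. For $q$ equal groups of zones at mutual distance $\beta$, measured in units of temperature, the threshold is $\beta=\ln q$, and its window has bounded width. At $\beta=\ln q+s$ with $s>0$, the groups appear as subtrees with expected relative error $O(s^{-1/2})$, however many zones there are. As $s\to-\infty$, the preference for similar partners disappears. Slightly further below the threshold, it is only $O(\ln^2 n/n)$ for $n$ zones. In particular, the sampler has a phase transition for every $q\ge2$.

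## I. Introduction

In SGFusion, Nguyen et al. [1] train one federated model per geographical zone. They arrange the zones in a dendrogram by Markov chain Monte Carlo, and each zone then draws partners with probabilities read from the tree. The design relies on zones with similar data being likelier partners. Their analysis takes the tree as given and leaves this property unexamined.

**Challenges.** Trees that separate $n$ zones into their true groups form an exponentially small fraction of all trees, so entropy competes with the loss. At a fixed temperature, a union bound cannot exclude misplaced zones. Moreover, a misplaced subtree changes the score of every ancestor, and the shape of the tree is itself random. This leads to our question: *How different must groups of zones be before the sampled dendrogram tells them apart, and must the difference grow with the number of zones?*

**Contributions.** We answer this question for $q$ equal, equidistant groups. The required separation is $\ln q+O(1)$, independently of $n$. Theorem 1 proves recovery above this value, with a constant that is uniform in all parameters. Theorem 2 proves failure below it. The main new tool is an extraction inequality, which removes misplaced subtrees at all scales at once and needs no information about the shape of the tree.

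## II. Background and Related Work

**SGFusion.** A dendrogram $\mathcal T$ is a rooted binary tree whose leaves are the zones. We identify each node with its set of leaves and call that set a *cluster*. An internal node $r$ has children $L_r,R_r$, and its score $d_r$ is the average distance between them. The loss is $\mathcal L(\mathcal T)=\sum_r d_r$.

The chain in [1] uses the symmetric rearrangements of [2] and has stationary law proportional to $e^{-\mathcal L}$. Zone $z$ then selects zone $z'$ with probability
$$p_{z,z'}=e^{-d_{z\wedge z'}}\Big/\sum_{r\ni z}e^{-d_r},$$
where $z\wedge z'$ is the lowest common ancestor.

**Guarantees for this loss.** The closest results concern zero temperature. Moulton, Spillner and Wu [3] prove that the generating tree of an ultrametric minimizes $\mathcal L$, and that local search finds it in the generic case. Roch [4] extends the first statement to a wider class of losses. At positive temperature, the general estimate for exponential sampling (cf. [5]) bounds the expected excess loss by the temperature times the logarithm of the number of trees, which is of order $n\ln n$. It therefore requires a separation that grows with the group size. We know of no earlier recovery guarantee for this sampler at fixed temperature.

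**Spin systems on trees.** Given the shape of the tree, the group labels form a long-range Potts model with prescribed color counts. For two colors and a perfectly balanced shape, the couplings are comparable to those of Dyson's hierarchical model with bounded coefficients, which has no phase transition [6]. Nearest-neighbor Ising spins on generic random trees do not magnetize either [7]. The present model combines hierarchical couplings with a random shape, and it does order.

**Borrowed ideas.** We use the random spanning tree interpretation of $\mathcal L$ from [3] and the Edwards–Sokal coupling [8]. Lemma 1 is in the spirit of Peierls' argument, and Lemma 3 is a Hardy-type inequality. The maximizing set in Lemma 4 is a device from the theory of spread families, as in [9].

## III. Gibbs Dendrograms over Planted Zones

### A. Model

**Assumption 1.** The set $V$ of $n=qm$ zones consists of groups $V_1,\dots,V_q$ of size $m$, where $q,m\ge2$. Distances are $0$ within groups and $\Delta>0$ between groups.

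**Assumption 2.** The dendrogram has law $\pi(\mathcal T)\propto e^{-\gamma\mathcal L(\mathcal T)}$ for some $\gamma>0$. SGFusion uses $\gamma=1$.

Both assumptions hold throughout. We set
$$\beta=\gamma\Delta,\qquad s=\beta-\ln q,$$
and call the group of a zone its *color*. For nonempty sets, define $\mu_A(c)=|A\cap V_c|/|A|$ and $\kappa(A,B)=\langle\mu_A,\mu_B\rangle$. Then $d_r=\Delta(1-\kappa_r)$, where $\kappa_r=\kappa(L_r,R_r)$.

### B. Recovery Error and Contrast

The *recovery error* measures how closely clusters match the groups:
$$\operatorname{err}(\mathcal T)=\frac1q\sum_c\varepsilon_c,\qquad \varepsilon_c=\min_{v\in\mathcal T}\frac{|v\,\triangle\, V_c|}{m}\le1 .$$

Let $\kappa_{\rm same}$ and $\kappa_{\rm diff}$ be the averages of $\kappa_{z\wedge z'}$ over pairs of distinct zones with equal and with different colors. The *contrast* is
$$\Gamma(\mathcal T)=\kappa_{\rm same}-\kappa_{\rm diff}.$$
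Thus $\Delta\Gamma$ is the average of $\ln(p_{z,z'}/p_{z,z''})$, with $z'$ in the group of $z$ and $z''$ outside it. This is the preference that SGFusion is meant to create.

For a uniform pair of distinct zones, let $I$ indicate equal colors and let $K=\kappa_{z\wedge z'}$. Since $K=\mathbb E[I\mid z\wedge z']$,
$$\Gamma=\frac{\operatorname{Cov}(K,I)}{\operatorname{Var}I}=\frac{\operatorname{Var}K}{\operatorname{Var}I}\in[0,1].\tag{1}$$
Also $\mathbb EK=\mathbb EI=\frac{m-1}{n-1}\in[\frac1{2q},\frac12]$.

## IV. Theoretical Guarantees

### A. Recovery Above the Threshold

**Theorem 1.** *There is an absolute constant $C$ such that, for all $q,m\ge2$ and $s>0$,*
$$\mathbb E_\pi\operatorname{err}\le C/\sqrt s,\qquad \mathbb E_\pi\Gamma\ge1-C/\sqrt s .$$

The proof first extracts the impurities from nearly monochromatic sets. It then shows that the mixed upper part of the tree has almost the least possible loss, and deduces recovery from this. We may assume that $s$, and hence $\beta$, exceeds a large absolute constant. Fix $a=20$ and $b=80$.

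**Weights.** Let $W(A,B)=e^{-\beta(1-\kappa(A,B))}$. The weight of a dendrogram is $\prod_rW(L_r,R_r)$. Let $Z(S)$ be the total weight of the dendrograms on $S$, with $Z(\emptyset)=0$. For $|S|\ge2$, summing over ordered splits gives
$$Z(S)=\tfrac12\sum_{L\sqcup R=S}W(L,R)Z(L)Z(R).\tag{2}$$
We use the convolution $(f*g)(S)=\sum_{A\subseteq S}f(A)g(S\setminus A)$, whose unit is $\mathbf 1_\emptyset$. Inequalities between set functions are pointwise.

The scaled impurity of $A$ with respect to color $c$ is $x_c(A)=\beta(1-\mu_A(c))$. We omit $c$ when it is fixed. Separating color $c$ in the inner product gives
$$x(A)+x(B)-\tfrac2\beta x(A)x(B)\le-\ln W(A,B)\le x(A)+x(B).\tag{3}$$

Define the convex nondecreasing function $\varphi(t)=1/q+(t-b/\beta)_+$, and put $\varphi_c(A)=\varphi(\mu_A(c))$. We need three estimates:
$$W(A,B)\le2e^{-b}\varphi_c(B)\quad\text{if }x_c(A)\le b<x_c(B),\tag{4}$$
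$$e^{-\beta(1-t)}\le2e^{-b}\varphi(t)\quad\text{if }0\le t\le1-b/\beta,\tag{5}$$
$$q^{t-1}\le e^b\varphi(t)\quad\text{if }0\le t\le1.\tag{6}$$

For (4), the upper bound on $W$ from (3) is increasing and convex in $t=\mu_B(c)$. Since $\varphi$ is constant up to $b/\beta$ and affine afterwards, it suffices to check $t=b/\beta$ and $t=1-b/\beta$. At these points the bound is at most $e^{2b-s}/q$ and $e^{-b}$, while $\varphi$ is $1/q$ and at least $1/2$. The case $x(A)=0$ of this computation gives (5). For (6), check $t=b/\beta$ and $t=1$ in the same way.

Finally, define
$$G_c=Z\,\mathbf 1\{x_c\le1\},\qquad U_c=e^{-2a}\varphi_cZ\,\mathbf 1\{x_c>b\},\qquad N_c=\sum_{j\ge0}\frac{U_c^{*j}}{(j+1)^2}.$$
Here $G_c$ weighs nearly pure sets and $N_c$ weighs collections of impure pieces. If $D\neq\emptyset$ and $N_c(D)>0$, then $x_c(D)>b$. We have
$$G_c*G_c\le15G_c,\qquad N_c*N_c\le7N_c.\tag{7}$$
The first bound follows from (2), (3) and $2e^2<15$. The second follows from $\sum_{i=0}^j(i+1)^{-2}(j-i+1)^{-2}\le4\zeta(2)/(j+2)^2$.

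**Lemma 1 (Extraction).** *If $x_c(S)\le b$, then $Z(S)\le(G_c*N_c)(S)$.*

*Proof.* We induct on $|S|$. The case $x(S)\le1$ is immediate, so assume $x(S)>1$. This forces $|S|\ge2$. Put $\ell(A)=\beta|A\setminus V_c|$, an additive function equal to $|A|x(A)$ on nonempty sets.

*Step 1: one costly merge.* Call a pair $(P,B)$ of disjoint nonempty subsets of $S$ *costly* if $x(P)>a$ and $x(B)\le b$. For such a pair,
$$W(P,B)Z(P)\le e^{-a}\big((\mathbf 1_\emptyset+G)*N\big)(P).$$
If $x(P)\le b$, this follows from (3) and induction. Otherwise, (4) bounds the left side by $2e^{-2a}U(P)\le8e^{-2a}N(P)$.

In a nonzero term on the right, the argument $D_0$ of $N$ satisfies $\ell(P\setminus D_0)\le|P|\le\ell(P)/2$. Hence $\ell(P)\le2\ell(D_0)$. Also $Z(B)\le(G*N)(B)$ by induction. Summing over the costly splits of a fixed $u\subseteq S$ and using (7), we get
$$\sum W(P,B)Z(P)Z(B)\le112e^{-a}(G*N)(u),\tag{8}$$
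$$\sum\ell(P)W(P,B)Z(P)Z(B)\le224e^{-a}\sum_{v\sqcup D=u}Z(v)\,\ell(D)N(D).\tag{9}$$

If $a<x(S)\le b$, every split of $S$ is costly in at least one order, so (8) proves the lemma. From now on, assume $1<x(S)\le a$.

*Step 2: marking an impurity.* In any dendrogram on $S$, the maximal clusters $P$ with $x(P)>a$ are disjoint and cover $S\setminus V_c$. Their values $\ell(P)$ therefore sum to $\ell(S)>|S|$. List the siblings $B_1,\dots,B_k$ met on the path from $P$ to the root, and put $u_i=P\cup B_1\cup\dots\cup B_i$. Then
$$|S|Z(S)\le\sum\ell(P)Z(P)\prod_{i=1}^kW(u_{i-1},B_i)Z(B_i).\tag{10}$$
The sum is over ordered partitions $(P,B_1,\dots,B_k)$ of $S$ with $k\ge1$, $x(P)>a$, and $x(u_i)\le a$ for $i\ge1$.

The pair $(P,B_1)$ is costly, and the later factors depend on it only through $u_1$. Apply (9) to this pair. We obtain a split $u_1=v_1\sqcup D_1$ with both parts nonempty and $x(D_1)>b$.

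*Step 3: moving the impurity to the root.* Suppose $u=v\sqcup D$ has nonempty parts, $x(u)\le a$ and $x(D)>b$. Put $g=\ell(D)/|v|$ and $p=e^{-g/4}$. For every nonempty $B$,
$$\ln\frac{W(v,B)}{W(u,B)}=\beta\frac{|D|}{|v|}\langle\mu_u-\mu_D,\mu_B\rangle\ge\tfrac34g\,\mu_B(c)-g\,(1-\mu_B(c)).$$
The right side is always at least $-g$, and it is at least $g/2$ if $x(B)\le b$. It follows that
$$W(u,B)Z(B)\le p^2\,W(v,B)Z(B)+(1-p)\,U(B)/4.\tag{11}$$
If $x(B)\le b$, the first term suffices. Otherwise, split the left side into the fractions $p^6$ and $1-p^6$. Use $p^6e^g=p^2$ on the first, and use (4) with $1-p^6\le6(1-p)$ on the second.

Apply (11) successively to $B_2,\dots,B_k$, starting from $(v_1,D_1)$. In the first term we *keep* the sibling and add it to $v$. In the second we *remove* it and add it to $D$. The condition $x(D)>b$ persists in every nonzero term.

Fix $D_1$ and the ordered list $R_1,\dots,R_j$ of removed siblings. Let $S'$ be the rest of $S$. It is a nonempty proper subset with $x(S')\le a$. The factor $Z(v_1)$ and the factors $W(v,B)Z(B)$ of the kept siblings expand into weights of dendrograms $\mathcal T'$ on $S'$ with a marked node $v_1$.

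Fix $(\mathcal T',v_1)$ as well. A term is now determined by its word of keep and remove decisions. These words have equal length, and the value of $p$ at each step depends only on earlier letters. Take one factor $p$ from each keep step and the factor $1-p$ from each remove step. The resulting products are probabilities of distinct coin sequences, so they sum to at most $1$. The unused factors $p$ have product at most $e^{-\ell(D_1)w(v_1)/4}$, where
$$w(v)=\sum_{v'\in\mathcal T':\ v\subseteq v'\subsetneq S'}\frac1{|v'|}.$$

*Step 4: summing over the mark.* For every $\mathcal T'$ and every $\theta>0$,
$$\sum_{v\ne S'}e^{-\theta w(v)}=\sum_{z\in S'}\ \sum_{v\ni z,\ v\ne S'}\frac{e^{-\theta w(v)}}{|v|}\le\frac{|S'|}{\theta},$$
because each inner sum is a lower Riemann sum for part of $\int_0^\infty e^{-\theta w}dw$. Including the root, and using $\ell(D_1)\le\ell(S)\le a|S|$, we obtain
$$\ell(D_1)\sum_{v_1}e^{-\ell(D_1)w(v_1)/4}\le(4+a)|S|.$$

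The sum over $\mathcal T'$ gives $Z(S')$, which is at most $(G*N)(S')$ by induction. The removed siblings contribute $\sum_j4^{-j}U^{*j}\le N$. Hence (10) yields
$$Z(S)\le224(4+a)e^{-a}\,(G*N*N*N)(S).$$
By (7) and $224\cdot24\cdot49<e^{20}$, the induction closes. ∎

To combine the colors, let $\mathcal G=(\mathbf 1_\emptyset+G_1)*\dots*(\mathbf 1_\emptyset+G_q)$. This function is positive, and $\mathcal G(\emptyset)=1$. For $f\ge0$, define
$$\|f\|=\max_{S\subseteq V}\frac{(f*\mathcal G)(S)}{\mathcal G(S)}.$$
This quantity is monotone, subadditive, and submultiplicative under convolution. Moreover $f\le\|f\|\mathcal G$, and $\|G_c\|\le16$ by (7).

**Lemma 2.** *For every color $c$, we have $\|\varphi_cZ\|\le65$.*

*Proof.* We first record two facts. For $f\ge0$ with $f(\emptyset)=0$, put
$$\mathcal Mf(S)=\tfrac12\sum_{L\sqcup R=S}\varphi(\kappa(L,R))f(L)f(R).$$
The first fact is
$$\max_c\|\varphi_c\,\mathcal Mf\|\le\big(\max_c\|\varphi_cf\|\big)^2.\tag{12}$$
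Indeed, $\varphi_c(S)\le\varphi_c(L)+\varphi_c(R)$, so symmetry and convexity give
$$(\varphi_c\mathcal Mf)(S)\le\sum_{L\sqcup R=S}(\varphi_cf)(L)\sum_{c'}\mu_L(c')\,(\varphi_{c'}f)(R).$$
Now convolve with $\mathcal G$. Apply the norm bound first to the sum over $R$ with $L$ fixed, and then to the sum over $L$.

The second fact is
$$\kappa(L,R)\le\max_c\mu_{L\sqcup R}(c).\tag{13}$$
To see this, write $\mu_{L\sqcup R}=t\mu_L+(1-t)\mu_R$ and let $\mu'=(1-t)\mu_L+t\mu_R$. Then $\mu_L(c)\mu_R(c)\le\mu_{L\sqcup R}(c)\mu'(c)$ for every $c$, and we sum over $c$.

We prove the lemma for $Z_k=Z\,\mathbf 1\{|S|\le k\}$ by induction on $k$, starting from $Z_0=0$. Apply Lemma 1 to the sets of size at most $k$ with $x_{c'}\le b$. Since $G_{c'}(\emptyset)=0$, only values of $U_{c'}$ on smaller sets occur. This truncation of $U_{c'}$ has norm at most $65e^{-2a}<1$. Thus
$$\|Z_k\mathbf 1\{x_{c'}\le b\}\|\le16\zeta(2)<32.$$
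On these sets, $\varphi_c=1/q$ if $c'\ne c$, and $\varphi_c\le1+1/q$ if $c'=c$. Summed over $c'$, they contribute at most $64$ to $\|\varphi_cZ_k\|$.

On all other sets, (13) and (5) give $Z_k\le2e^{-b}\mathcal MZ_{k-1}$. By (12), these sets contribute at most $2e^{-b}65^2<1$. ∎

*Proof of Theorem 1.* Put $\eta=s^{-1/2}$. Call a set *$\eta$-pure* if one color occupies at least a fraction $1-\eta$ of it. The maximal $\eta$-pure clusters, called *blocks*, partition the leaves. Their strict ancestors are the *top nodes*. Let
$$\Lambda=\sum_{r\text{ top}}(1-\kappa_r).$$

*The top has nearly minimal loss.* Let $t=s-2b/\eta>0$. Let $H(S)$ be the total weight of the dendrograms on $S$, each multiplied by $e^{t\Lambda}$. On $\eta$-pure sets, $H=Z$. On other sets, $H$ satisfies (2) with $W$ replaced by
$$e^{-(\beta-t)(1-\kappa)}\le e^{-2b}q^{\kappa-1}\le e^{-b}\varphi(\kappa),$$
where we used (13) and (6). Thus $H\le Z+e^{-b}\mathcal MH$. Induction on size, with Lemma 2 and (12), gives $\|\varphi_cH\|\le66$. Since $\varphi_c\ge1/q$,
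$$H(V)\le66q\,\mathcal G(V).$$

Next, $\mathcal G(V)$ is a sum of weights of distinct forests covering $V$, each with $k\le q$ trees. Such a forest extends to $(2k-3)!!\ge(k-1)!$ dendrograms, and each extension multiplies its weight by at least $e^{-\beta(k-1)}$. By the Catalan bound, a dendrogram can be cut into at most $q$ clusters in at most $4^q$ ways. Since $e^\beta\ge q$, the worst case is $k=q$, and
$$Z(V)\ge4^{-q}(q-1)!\,e^{-\beta(q-1)}\mathcal G(V)\ge(4e)^{-q}e^{-s(q-1)}\mathcal G(V).$$
Jensen's inequality now gives
$$\mathbb E_\pi\Lambda\le\frac1t\ln\frac{H(V)}{Z(V)}\le q-1+O(q\eta).\tag{14}$$

*Nearly minimal loss forces recovery.* Give each block its majority color. Let $A_c$ be the union of the $j_c$ blocks of color $c$, and put $\nu_v(c)=|v\cap A_c|/|v|$. Then $\sum_c|A_c\triangle V_c|\le2\eta n$ and $|A_c|\le m/(1-\eta)$. In particular, the number $q'$ of colors with $j_c>0$ is at least $(1-\eta)q$.

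If $j_c>0$, exactly $j_c-1$ top nodes have both children meeting $A_c$. Let $\xi_c$ be the sum of $1-\nu_{L_r}(c)\nu_{R_r}(c)$ over these nodes, and set $\xi_c=0$ if $j_c=0$. There are $\sum_cj_c-1$ top nodes, so
$$\sum_{r\text{ top}}\big(1-\langle\nu_{L_r},\nu_{R_r}\rangle\big)=q'-1+\sum_c\xi_c.$$
Uniform zones from two differently colored blocks have different colors with probability at least $(1-\eta)^2$. The left side is therefore at most $\Lambda/(1-\eta)^2$, and (14) gives $\mathbb E_\pi\sum_c\xi_c=O(q\eta)$.

Suppose $j_c>0$, and let $v$ be the smallest cluster containing $A_c$. Either $v=A_c$, or $v$ contributes a term to $\xi_c$. In both cases $\nu_v(c)\ge1-\xi_c$. If $\xi_c\le1/2$, this implies $|v\setminus A_c|\le4\xi_cm$. Hence
$$\varepsilon_c\le|A_c\triangle V_c|/m+4\xi_c,$$
and this bound is trivial if $j_c=0$ or $\xi_c>1/2$. Averaging gives $\mathbb E_\pi\operatorname{err}=O(\eta)$.

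*Contrast.* Let $v$ attain $\varepsilon_c$. At most $\varepsilon_cm^2$ pairs of $V_c$ are not contained in $v$. The sum of $1-\kappa_{z\wedge z'}$ over all pairs in $v$ equals the number of two-colored pairs in $v$, which is at most $2\varepsilon_cm^2$. Since $\binom m2\ge m^2/4$, we get $1-\kappa_{\rm same}\le12\operatorname{err}$. Finally, $\mathbb EK=\mathbb EI\le1/2$ implies $\kappa_{\rm diff}\le1-\kappa_{\rm same}$. Thus $\Gamma\ge1-24\operatorname{err}$. ∎

Step 4 of Lemma 1 explains why $n$ is absent from the bound. In any tree, the effective number of positions available to an impurity is inversely proportional to the number of foreign zones it carries. No loss accumulates over the scales.

### B. Failure Below the Threshold

**Theorem 2.** *Fix $q$ and $\beta$.*

*(a) We have $\limsup_{m\to\infty}\mathbb E_\pi\Gamma\le9e^{s/2}$.*

*(b) If $\beta<1/4$ or $q>4e\beta(1+4\beta)e^\beta$, then $\mathbb E_\pi\Gamma=O_{q,\beta}(\ln^2n/n)$.*

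We prove both bounds conditionally on the shape of the tree, uniformly over shapes. Constants may now depend on $q$ and $\beta$.

Number the leaf positions, and put $J_{ij}=1/(|L_r||R_r|)$ for $r=i\wedge j$, with $J_{ii}=0$. For a coloring $\sigma\in[q]^n$, let
$$Y(\sigma)=\sum_r\kappa_r=\sum_{i<j}J_{ij}\mathbf 1\{\sigma_i=\sigma_j\}.$$
Let $\mathbb P_0$ be the uniform law on colorings, and let $\mathbb P\propto e^{\beta Y}\mathbb P_0$. Under $\pi$, the coloring has law $\mathbb P$ conditioned on being *balanced*, meaning that each color occurs $m$ times.

As in [3], choose a uniform pair from $L_r\times R_r$ for every $r$. These pairs form a spanning tree $\tau$ on the leaves, which contains $ij$ with probability $J_{ij}$. Consequently, for every leaf set $A$ and every $t\ge0$,
$$\sum_{i<j,\ i,j\in A}J_{ij}\le|A|,\qquad \mathbb E_0e^{tY}\le\exp(ne^t/q).\tag{15}$$
The second bound follows from Jensen's inequality over $\tau$. Under $\mathbb P_0$, the edges of a fixed tree are monochromatic independently, each with probability $1/q$.

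*Proof of Theorem 2(a).* Put $\delta=3e^{s/2}$. We may assume $\delta<1/3$, so $\beta<\ln q$. Since $Y\ge0$ and $\mathbb P_0(\text{balanced})\ge(n+1)^{-q}$, every event $F$ satisfies
$$\pi(F)\le(n+1)^q\,\mathbb E_0[e^{\beta Y};F].\tag{16}$$
Using (15) with $t=\beta+1$ gives $\pi(Y>3e^sn)\le(n+1)^qe^{-(3-e)e^sn}\to0$.

Flag a cluster if it has at least $\sqrt n$ leaves and some color occupies at least a fraction $\delta$ of it. Let $F$ be the event that the flagged clusters cover at least $\delta n$ leaves. The maximal flagged clusters are disjoint, so they and their colors can be chosen in at most $(2nq)^{\sqrt n}$ ways. For a choice covering $n'\ge\delta n$ leaves, the binomial tail bound gives $\mathbb P_0$-probability at most
$$\big(e/(q\delta)\big)^{\delta n'}\le q^{-\delta^2n/2},$$
because $q\delta\ge3\sqrt q$. By (16),
$$\pi(F,\ Y\le3e^sn)\le e^{o(n)}q^{(3-9/2)e^sn}\to0.$$

If $|r|\ge2\sqrt n$ and $\kappa_r\ge\delta$, the larger child of $r$ is flagged. Outside $F$, at most a fraction $2\delta$ of the same-color pairs touch a flagged cluster. Only $O(n^{3/2})$ pairs meet at nodes smaller than $2\sqrt n$. Hence $\Gamma\le\kappa_{\rm same}\le3\delta+o(1)$ outside $F$. ∎

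Part (b) requires two more lemmas. The row sums of $J$ can be of order $\ln n$, so we work with its operator norm.

**Lemma 3.** *For every shape, $\|J\|_{\rm op}\le4$.*

*Proof.* We show by induction that, on a tree with $k$ leaves, a vector $f$ with mean $\bar f$ satisfies
$$\langle f,Jf\rangle+(k+3)\bar f^2\le4\|f\|_2^2.$$
This is an equality for $k=1$. Otherwise, let the children have sizes $k_1\ge k_2$ and means $y_1,y_2$, and put $t=k_2/k$. It suffices to show that
$$(k_1+3)y_1^2+(k_2+3)y_2^2-(k+3)\bar f^2-2y_1y_2\ge0.$$
The left side equals
$$3ty_1^2+3(1-t)y_2^2+(k_2+3t)(1-t)(y_1-y_2)^2-2y_1y_2.$$
Since $(k_2+3t)(1-t)\ge1$, it is at least $(1+3t)y_1^2+(4-3t)y_2^2-4y_1y_2$. This is nonnegative because $(1+3t)(4-3t)\ge4$. Finally, $J$ is symmetric with nonnegative entries, so its norm is its largest eigenvalue. ∎

**Lemma 4.** *Let $X_i=\mathbf 1\{\sigma_i=1\}-1/q$. Under the hypothesis of Theorem 2(b), every nonnegative vector $h$ satisfies $\mathbb E_{\mathbb P}e^{\langle h,X\rangle}\le e^{C\|h\|_2^2}$.*

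*Proof.* Set $\lambda=1$ if $\beta<1/4$, and $\lambda=1/(4\beta+16\beta^2)$ otherwise. Put $\rho=\lambda/(1-4\beta\lambda)$. Choose a leaf set $A$ maximizing
$$\Psi(A)=\lambda^{-|A|}\,\mathbb E_{\mathbb P}\big[e^{\langle h,X\rangle};\ \sigma\equiv1\text{ on }A\big].$$
When $\lambda=1$, take $A=\emptyset$.

Let $B$ be the complement of $A$, and let $\mathbb P_B$ be the Potts law on $B$ with the restricted couplings $\beta J_B$. Let $\mathbb Q$ be its tilt by $e^{\langle f,X\rangle}$, where $f=(h+\beta J\mathbf 1_A)|_B$. For every $A'\subseteq B$, maximality gives
$$\mathbb Q(\sigma\equiv1\text{ on }A')=\lambda^{|A'|}\frac{\Psi(A\cup A')}{\Psi(A)}\le\lambda^{|A'|}.\tag{17}$$

We use the Edwards–Sokal coupling [8]. Given $\sigma\sim\mathbb Q$, independently open each monochromatic pair $ij$ with probability $1-e^{-\beta J_{ij}}$. Also join each leaf $i$ of color $1$ to an extra vertex with probability $1-e^{-f_i}$. Given the open edges, the components not containing the extra vertex have independent uniform colors.

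Thus $\mathbb E_{\mathbb Q}X_i$ is at most the probability that $i$ is connected to the extra vertex. All leaves on a connecting path have color $1$. A union bound over self-avoiding paths, with (17) and Lemma 3, gives
$$\ln\mathbb E_{\mathbb P_B}e^{\langle f,X\rangle}\le\mathbb E_{\mathbb Q}\langle f,X\rangle\le\sum_{k\ge0}\lambda^{k+1}\beta^k\langle f,J_B^kf\rangle\le\rho\|f\|_2^2.$$
The first inequality is the nonnegativity of relative entropy.

Now subtract $1/q$ from every pair indicator in $Y$, which leaves the Potts laws unchanged. Jensen's inequality over the colors on $A$ shows that the full partition function is at least $q^{|A|}$ times the partition function on $B$. Using (15) for the pairs inside $A$, we obtain
$$\ln\Psi(A)\le(\beta-\ln(q\lambda))|A|+\|h\|_2\sqrt{|A|}+\rho\big(\|h\|_2+4\beta\sqrt{|A|}\big)^2.$$
If $\beta<1/4$, then $|A|=0$. Otherwise $16\beta^2\rho=1$, and the total coefficient of $|A|$ is $\beta+1-\ln(q\lambda)$, which is negative by hypothesis. In both cases $\ln\Psi(\emptyset)\le\ln\Psi(A)\le C\|h\|_2^2$. ∎

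*Proof of Theorem 2(b).* Apply Lemma 4 to multiples of $\mathbf 1_v$ and, by symmetry, to every color. Since the color fractions sum to one, there is $c_0>0$ such that every cluster $v$ satisfies
$$\mathbb P\big(\|\mu_v-\mathbf 1/q\|_2>t/\sqrt{|v|}\big)\le qe^{-c_0t^2}.\tag{18}$$

We next show that $\mathbb P(\text{balanced})=\Omega(n^{-(q-1)/2})$. In the Edwards–Sokal coupling for $\mathbb P$, leaf $i$ is isolated with probability at least $\exp(-\beta\sum_jJ_{ij})$. The row sums of $J$ average less than $2$. So, with probability at least $e^{-2\beta}/2$, at least $e^{-2\beta}n/2$ leaves are isolated.

Given the edges and all other colors, the isolated leaves have independent uniform colors. The centered color counts of the remaining leaves are thus conditional expectations of the total centered counts. By (18), they have second moments $O(n)$. With probability bounded away from zero, there are therefore linearly many isolated leaves and a discrepancy of only $O(\sqrt n)$ to cancel. Stirling's formula for the multinomial law proves the claim.

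Take $t=C'\sqrt{\ln n}$ in (18), with $C'$ large, and sum over the $2n-1$ clusters. Even after conditioning on balance, all clusters satisfy $\|\mu_v-\mathbf 1/q\|_2^2=O(\ln n/|v|)$ with probability $1-O(1/n)$. On this event,
$$(\kappa_r-1/q)^2=\langle\mu_{L_r}-\mathbf 1/q,\ \mu_{R_r}-\mathbf 1/q\rangle^2=O\!\left(\frac{\ln^2n}{|L_r||R_r|}\right).$$
A uniform pair meets at $r$ with probability $|L_r||R_r|/\binom n2$. Hence $\operatorname{Var}K=O(\ln^2n/n)$, and (1) completes the proof. ∎

Together, the theorems locate the threshold. For every $\epsilon>0$ there is a width $w$, independent of $q$, such that the expected contrast is asymptotically at most $\epsilon$ for $\beta\le\ln q-w$ and at least $1-\epsilon$ for $\beta\ge\ln q+w$. For large $q$, its limit is exactly zero when $\beta\le\ln q-2\ln\ln q-O(1)$.

## V. Discussion

SGFusion uses $\gamma=1$, so its behavior depends on the scale of the histograms. Probability histograms have Euclidean distance at most $\sqrt2$. With this normalization, Theorem 2(b) applies at every possible separation once $q\ge422$. It also applies for every $q$ when $\Delta<1/4$. In these cases the preference for similar partners vanishes as the groups grow, although the input contains no noise. Theorem 1 supplies a remedy: multiply the loss in the acceptance rule by $\gamma=(\ln q+s)/\Delta$ for a large constant $s$.

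These results have three limitations. First, they describe the stationary law and do not bound the time needed to reach it. Second, they assume equal, equidistant groups of identical zones, and the constant in Theorem 1 is large. Third, Theorem 2 is asymptotic, so it does not contradict the experiments in [1], which use at most 32 zones per country.

## VI. Conclusions

A dendrogram sampled with the SGFusion loss recovers $q$ planted groups once their separation exceeds $\ln q$ temperature units by a large constant. It fails when the separation falls short by a large constant. The temperature must therefore be matched to the number of groups, but it need not decrease as the groups grow.

## References

[1] K. Nguyen, K. Tran, N. Phan, C. Borcea, R. Jin, and I. Khalil, "SGFusion: Stochastic geographic gradient fusion in federated learning," arXiv:2510.23455, 2025.

[2] A. Clauset, C. Moore, and M. E. J. Newman, "Structural inference of hierarchies in networks," *ICML Workshop on Statistical Network Analysis*, 2006.

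[3] V. Moulton, A. Spillner, and T. Wu, "UPGMA and the normalized equidistant minimum evolution problem," arXiv:1704.00497, 2017.

[4] S. Roch, "Expanding the class of global objective functions for dissimilarity-based hierarchical clustering," arXiv:2207.14375, 2022.

[5] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[6] F. J. Dyson, "Existence of a phase-transition in a one-dimensional Ising ferromagnet," *Communications in Mathematical Physics*, vol. 12, 1969.

[7] B. Durhuus and G. M. Napolitano, "Generic Ising trees," arXiv:1107.2964, 2011.

[8] R. G. Edwards and A. D. Sokal, "Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm," *Physical Review D*, vol. 38, 1988.

[9] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Annals of Mathematics*, vol. 194, 2021.
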